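# An Exponential Computational–Statistical Gap for Learning Probabilistic Causes in Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Probability-raising (PR) causes explain a failure of a Markov decision process (MDP) by the states that make it more likely under every policy. When transition probabilities must be learned, the known guarantee requires a number of samples proportional to $\Delta^{-2}$, where the gap $\Delta$ between two reachability probabilities can be exponentially small. We show that this factor is statistically unnecessary but computationally unavoidable. We construct acyclic MDPs of size $n$, with all transition probabilities at least $1/250$, on which $O(\log n)$ samples per state-action pair identify the optimal cause. Yet every polynomial-time learner needs $\Omega(\Delta^{-2})=2^{\Omega(n)}$ samples on them unless $\mathrm{NP}\subseteq\mathrm{BPP}$. The construction uses the PR condition itself to tie independent unknown probabilities together with exponential precision. We also give an efficient algorithm that avoids the gap altogether for all states of Markov chains and for causal states of acyclic MDPs. Its sample complexity matches the instance-specific lower bound up to polynomial and doubly logarithmic factors. In acyclic MDPs, causes are therefore easy to confirm and hard to rule out.

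## 1 Introduction

Model checking a Markov decision process (MDP) returns the probability of a failure, but not the states that bring it about. Probability-raising (PR) causality supplies such states (Baier et al., 2022, 2024). A state is a cause if, under every policy, visiting it makes the failure more likely. In a known MDP, causes can be checked and optimal causes computed in polynomial time.

Oura et al. (2026) studied this task when only the successor sets are known and transitions must be sampled. Their method separates confidence intervals for two quantities: the least failure probability after visiting a state $c$, and the greatest failure probability conditioned on avoiding $c$. Its sample bound is proportional to $\Delta_c^{-2}$, where $\Delta_c$ is the difference of the two.

This leaves open how many samples cause learning really needs. Both quantities depend on the same transitions, so their estimation errors can cancel. The statistical difficulty is instead set by the *margin* $\rho_c$, the smallest change of transition probabilities that changes the answer. The gap can be exponentially small while the margin is constant (Section 4). Can an efficient learner pay only for the margin?

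Existing hardness results do not decide this. Comparing two states for all transition probabilities is coNP-complete even in Markov chains (Le Roux and Pérez, 2018), but samples quickly exclude most probabilities. A lower bound for learning must hide a hard problem inside a neighborhood too small for samples to resolve. It must also do so with independent unknown probabilities, none of which is known exactly.

We answer the question as follows. First, we show that the PR condition can express systems of polynomial inequalities (Proposition 2), and that such systems can turn constant precision into exponential precision (Proposition 3). Second, we deduce that polynomial-time learners need $\Omega(\Delta_c^{-2})$ samples on instances of constant margin, unless $\mathrm{NP}\subseteq\mathrm{BPP}$ (Theorem 1). Third, we give an efficient learner governed by the margin for Markov chains and for causal states of acyclic MDPs (Theorem 2). The table shows when the margin can be attained efficiently, up to polynomial factors.

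| | Confirming a cause | Ruling out a cause |
|---|---|---|
| Markov chains | Yes (Theorem 2) | Yes (Theorem 2) |
| Acyclic MDPs | Yes (Theorem 2) | No (Theorem 1) |
| General MDPs | Left open | No (Theorem 1) |

## 2 Preliminaries

### 2.1 Markov Decision Processes and Probability-Raising Causality

An MDP $\mathcal M=(S,A,s_I,P)$ has finite state and action sets, an initial state, and a transition function. The *effect* $E\not\ni s_I$ is the set of states with no enabled action. Policies may be randomized and history-dependent. We write $\Diamond X$ for reaching $X$, and $\neg C\,\mathrm U\,c$ for reaching $c$ before any other state of $C$.

The *support* is the set of transitions of positive probability. Let $n$ be the number of states plus the number of such transitions, $p_{\min}$ the least positive transition probability, and $d_{\max}$ the largest number of successors of a state-action pair. A *Markov chain* has at most one enabled action per state. An MDP is *acyclic* if its only cycles are self-loops at absorbing states.

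**Definition 1** (Baier et al., 2022; in the form of Oura et al., 2026). A nonempty set $C\subseteq S\setminus E$ is a *strict probability-raising (SPR) cause* if each $c\in C$ satisfies the following conditions.

- **(C1)** Every policy $\pi$ with $\Pr^\pi(\neg C\,\mathrm U\,c)\in(0,1)$ has $\Pr^\pi(\Diamond E\mid\neg C\,\mathrm U\,c)>\Pr^\pi(\Diamond E)$.
- **(C2)** Some policy $\pi$ has $\Pr^\pi(\neg C\,\mathrm U\,c)\in(0,1)$.

The *label* of $c$ is *causal* if $\{c\}$ is an SPR cause, and *non-causal* otherwise. For $C=\{c\}$, the inequality in (C1) is equivalent to $\Pr^\pi(\Diamond E\mid\Diamond c)>\Pr^\pi(\Diamond E\mid\neg\Diamond c)$. In a known MDP, the label is computable in polynomial time (Oura et al., 2026, Proposition 1).

**Definition 2** (Gap and Margin). The *gap* of $c$ is
$$\Delta_c=\mathrm{Pr}^{\min}_{c}(\Diamond E)-\sup_\pi \mathrm{Pr}^\pi(\Diamond E\mid\neg\Diamond c).$$
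The *margin* $\rho_c$ is the infimum of $\|Q-P\|_\infty$ over transition functions $Q$ that have the same support as $P$ and give $c$ the other label. If there is no such $Q$, then $\rho_c=1$.

### 2.2 Problem Setting

A *learner* receives the support, adaptively samples successors of state-action pairs, and either returns an answer or runs forever. For $0<\delta\le 1/10$, it is *$\delta$-correct* on a support if, for every $P$ with that support, it returns a wrong answer with probability at most $\delta$. It *settles* an instance within given resources if it returns a correct answer within them with probability at least $2/3$.

**Problem 1.** Given an unknown MDP and a state $c\notin E$, return the label of $c$.

**Problem 2** (Oura et al., 2026). Given an unknown MDP, return an SPR cause $C^*$ such that $\Pr^\pi(\Diamond C^*\mid\Diamond E)\ge\Pr^\pi(\Diamond C\mid\Diamond E)$ for every SPR cause $C$ and every $\pi$ with $\Pr^\pi(\Diamond E)>0$.

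Standard arguments show that the margin determines the cost of Problem 1 when computation is free.

**Lemma 1.** Let $P$ and $Q$ have the same support, with $\|Q-P\|_\infty\le r\le p_{\min}/2$. Suppose a learner returns a certain answer within $T$ samples with probability at least $1/2$ under $P$ and at most $\delta$ under $Q$. Then
$$T\ge\frac{p_{\min}^2}{4r^2}\ln\frac1{4\delta}.$$

**Proposition 1** (Statistical Complexity).

1. If $\rho_c<p_{\min}/2$, every $\delta$-correct learner needs at least $\frac{p_{\min}^2}{4\rho_c^2}\ln\frac1{4\delta}$ samples to settle Problem 1.
2. Some learner is $\delta$-correct on all supports and, with probability at least $1-\delta$, returns the label after $O\big(\rho_c^{-2}\ln\frac{n\ln(3/\rho_c)}{\delta}\big)$ samples per state-action pair.

All proofs are in Appendix A.

## 3 Complexity of Cause Learning

We first construct MDPs on which the bound in Proposition 1 cannot be attained efficiently. We then give a learner that attains it, up to a polynomial factor, in the three positive cases of the table.

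### 3.1 MDP Constructions for Hardness of SPR Cause Learning

We begin with a constraint language. Write $\mathrm{od}(x)=x/(1-x)$ for the odds of $x$.

**Definition 3** (Program). A *program* is a directed acyclic graph with a distinguished root, a 0-leaf, a 1-leaf, max nodes, and query nodes. A query node $r$ has an index $j\in\{1,\dots,K\}$ and children $r^1,r^0$. At $x\in(0,1)^K$, the leaves have values $0$ and $1$, a max node has the largest value of its children, and a query node has value
$$F_r(x)=x_jF_{r^1}(x)+(1-x_j)F_{r^0}(x).$$
We require that indices strictly decrease along every path, and that $F_{r^1}\ge F_{r^0}$ everywhere. The value of the program is that of its root.

By induction, the value of a program is nondecreasing and 1-Lipschitz in each coordinate.

**Definition 4** (Odds System). An *odds system* consists of programs $F_i^+,F_i^-$ for $1\le i\le K$, where $F_i^\pm$ queries only indices greater than $i$. A *solution* is a pair $x^+,x^-\in(0,1)^K$ such that
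$$\mathrm{od}(x_i^+)\,\mathrm{od}(x_i^-)>F_i^+(x^+)\,F_i^-(x^-)\qquad(1\le i\le K).\tag{1}$$

A variable of an odds system may be queried many times, whereas an MDP has a separate unknown probability at every random choice. The next construction reconciles the two. A state that *chooses* among several states has one deterministic action for each.

**Definition 5** (Support of an Odds System). Add programs $F_0^+$ and $F_0^-$ computing $\max_jx_j$, and take disjoint copies of all programs. The nodes of $F_i^\sigma$ have *sign* $\sigma$. The states are all nodes, two states $[r,1],[r,0]$ for each query node $r$, and $s_I,c,b,s_{\rm eff},s_{\rm sink}$. The effect is $E=\{s_{\rm eff}\}$, and the transitions are as follows.

- $s_I$ chooses among $c$ and all negative nodes.
- $c$ chooses among $s_{\rm eff}$ and all positive nodes.
- $b$ moves to $s_{\rm eff}$, and $s_{\rm sink}$ is absorbing.
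- A leaf $r$ moves to $b$ with probability $q_r$ and otherwise to $s_{\rm sink}$.
- A max node chooses among its children.
- A query node $r$ of sign $\sigma$ and index $j$ moves to $[r,1]$ with probability $q_r$ and otherwise to $[r,0]$. The state $[r,1]$ chooses between $r^1$ and the 1-leaf of $F_j^\sigma$. The state $[r,0]$ chooses between $r^0$ and the root of $F_j^{-\sigma}$.

The numbers $q_r\in(0,1)$ are independent unknowns.

A transition from a program $F_i^\pm$ to another program $F_j^\pm$ has $j>i$, so this support is acyclic. Its size is linear in that of the system.

Intuitively, (C1) compares a minimizing policy after $c$ with a maximizing policy that avoids $c$, and the two leave each query node differently. One follows the node's own program. The other jumps to the programs of index $j$ and thereby imposes a lower bound on $q_r$. All nodes of the same sign and index receive the same bound, so they act as copies of one variable.

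**Proposition 2** (Correctness of the Construction). On the support of Definition 5, the following hold.

1. If $c$ is causal, then $x_j^\sigma=\min\{q_r\mid r\text{ is a query node of sign }\sigma\text{ and index }j\}$ is a solution.
2. For every solution $x$, there are probabilities making $c$ causal in which every query node of sign $\sigma$ and index $j$ has $q_r=x_j^\sigma$, and all leaf probabilities are arbitrarily close to $1/2$.
3. If $c$ is non-causal, the only answer to Problem 2 is $\{b\}$. If $c$ is causal, then $\{b,c\}$ is an answer and every answer contains $c$.

A few samples locate each variable only up to a constant error. We next turn this into a constraint of exponential precision. Let $\Psi(x_1,\dots,x_6)$ be the probability that at least three of six independent events, of probabilities $x_1,\dots,x_6$, occur. A decision tree gives a program for $\Psi$. When all six events have odds $t$, its value is
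$$\psi(t)=\frac{20t^3+15t^4+6t^5+t^6}{(1+t)^6}.$$
The equation $\psi(t)=t^2$ has a unique root $\omega$ in $(1/15,1/13)$, as shown in Appendix A.

**Definition 6** (Amplifier). Let $H^+,H^-$ be programs that query only indices greater than $12L$. Divide $1,\dots,12L$ into consecutive blocks $B_1^+,B_1^-,\dots,B_L^+,B_L^-$ of six indices each. For $i\in B_k^\sigma$, set $F_i^{-\sigma}=1$ and
$$F_i^\sigma(x)=\begin{cases}\max\{\Psi(x_{B_{k+1}^+}),\Psi(x_{B_{k+1}^-})\}&\text{if }k<L,\\ H^\sigma(x)&\text{if }k=L.\end{cases}$$
We call $x_i^\pm$ with $i\le12L$ the *amplifier variables*.

**Proposition 3** (Amplification of Precision).

1. If (1) holds for $i\le12L$ and all amplifier variables lie in $[1/20,1/12]$, then $H^\sigma(x^\sigma)<\omega^2\big(1+(4/5)^{L-1}\big)$ for both signs $\sigma$.
2. If $H^\sigma(x^\sigma)<\omega^2$ for both signs, then (1) holds for $i\le12L$ whenever all amplifier variables have the same odds $t<\omega$ and $t$ is close enough to $\omega$.

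With this precision, a truth value can be stored in a perturbation of size $2^{-N}$. Below, $\varphi$ is a CNF formula with $|\varphi|$ clauses of three distinct literals each.

**Proposition 4** (Hardness of the Margin). There is a constant $N_0$ such that, given $\varphi$ and $N\ge N_0$, one can construct in time polynomial in $|\varphi|+N$ an MDP $\mathcal M_{\varphi,N}$ with the following properties.

1. Its support is as in Definition 5, with $n=\Theta(|\varphi|+N)$. Its probabilities are multiples of $2^{-N-1}$, and $p_{\min}\ge1/250$.
2. The state $c$ is non-causal, with $\Delta_c=-2^{-N}$.
3. If $\varphi$ is unsatisfiable, then $\rho_c\ge1/100$.
4. If $\varphi$ is satisfiable, then $c$ is causal under some $Q$ with the same support and $\|Q-P\|_\infty\le2^{1-N}$.

We can now state the main result. To separate samples from running time, we allow *batches*: a learner may obtain the successor counts of $k$ samples in one step, with $k$ written in binary. The randomized Exponential Time Hypothesis (ETH) implies that, for some $\gamma_0>0$, no bounded-error algorithm decides 3-SAT in time $O(2^{\gamma_0|\varphi|})$ (Impagliazzo et al., 2001).

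**Theorem 1** (Computational–Statistical Gap). Let $N(k)$ be computable in time polynomial in $k$, with $N_0\le N(k)\le N_0+k$, and let
$$\mathcal H=\{\mathcal M_{\varphi,N(|\varphi|)}\mid\varphi\text{ is unsatisfiable}\}.$$
The following hold for both Problems 1 and 2, where correctness refers to all supports of Definition 5.

1. Some $\delta$-correct learner answers correctly on every member of $\mathcal H$, with probability at least $1-\delta$, after $O(\ln(n/\delta))$ samples per state-action pair.
2. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no $\frac1{10}$-correct learner settles all but finitely many members of $\mathcal H$ in time polynomial in $n$ using at most $10^{-7}\Delta_c^{-2}$ samples, even with batches.
3. Let $N(k)=N_0+k$, so that $\Delta_c^{-2}=2^{\Theta(n)}$. Under randomized ETH, there is $\gamma>0$ such that no $\frac1{10}$-correct learner without batches settles all but finitely many members of $\mathcal H$ in time $2^{\gamma n}$.

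**Remark 1** (Comparison of Sample Complexities). The exponent in part 2 is optimal. On these supports, $\Delta_c$ is a difference of two optimal reachability probabilities, so it changes by at most $2n\|Q-P\|_\infty$. Estimating it gives an efficient learner with $\widetilde O(n^2\Delta_c^{-2})$ samples per pair. Part 2 is also not confined to exponentially small gaps. Taking $N(k)=a\log_2k+O(1)$ gives $|\Delta_c|=\Theta(n^{-a})$ for any fixed $a>0$.

### 3.2 Margin-Based SPR Cause Learning

Theorem 1 concerns ruling out a cause. Confirming one is different, because a wrong confirmation is refuted by a single policy.

Drop one successor of each state-action pair and collect the remaining probabilities in a vector $x\in\mathbb R^m$. We assume $m\ge1$, since otherwise the MDP is known. Call $x$ *admissible* if the corresponding transition function $P_x$ is valid and has the given support. Let $x^*$ be the true vector. A polynomial is *multi-affine* if it is affine in each coordinate separately.

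**Lemma 2.** Suppose that $\mathcal M$ is a Markov chain, or that $\mathcal M$ is acyclic and $c$ is non-causal. Then there is a multi-affine $f$ such that $c$ has its true label under $P_x$ for every admissible $x$ with $f(x)\le f(x^*)$.

The learner knows neither $f$ nor $x^*$. It can nevertheless find a point with $f(x)\le f(x^*)$.

**Definition 7** (Probe Set). Draw $R$ uniformly from $\{1,\dots,2m^2+1\}$. Split $[-R,R]$ into $500m^4$ equal intervals, and draw $Y_1,\dots,Y_m$ independently and uniformly from their midpoints. The *probe set* is $\{Y\pm2m^3\mathbf e_i\mid1\le i\le m\}$, where $\mathbf e_i$ is the $i$-th unit vector.

**Lemma 3.** For every multi-affine $f$ and every $z\in[-1,1]^m$, the probe set contains a point $w$ with $f(w)\le f(z)$ with probability at least $1/(50m^3)$.

Intuitively, the random point $Y$ escapes places where $f$ is flat, and the long step along one coordinate then lowers $f$.

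> **Algorithm 1: Cause Identification by Probing**
>
> **Input:** the support, a state $c$, and $\delta$.
>
> For $t=1,2,\dots$:
>
> 1. Set $\varepsilon_t=2^{-t}$ and $\delta_t=\delta/(4t^2)$. Sample each pair $\lceil\ln(2n/\delta_t)/(2\varepsilon_t^2)\rceil$ times, and let $\hat x$ be the empirical vector.
> 2. Draw $\lceil50m^3\ln(1/\delta_t)\rceil$ independent probe sets, and form $\hat x+\varepsilon_tw$ for each of their points $w$. If any resulting vector is inadmissible, start the next round.
> 3. Compute the label of $c$ in each resulting MDP.
> 4. If all labels are causal, return *causal*. If all are non-causal and the support is that of a Markov chain, return *non-causal*.

**Theorem 2** (Efficient Learning at the Margin). Algorithm 1 is $\delta$-correct on Markov chains and on acyclic MDPs. Suppose that $\mathcal M$ is a Markov chain, or that it is acyclic and $c$ is causal. If $\bar\rho=\min\{\rho_c,p_{\min}\}>0$, then with probability at least $1-\delta$ the algorithm returns the true label after
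$$O\!\left(\frac{m^6d_{\max}^2}{\bar\rho^{\,2}}\,\ln\frac{n\ln(3/\bar\rho)}{\delta}\right)$$
samples per state-action pair. Apart from sampling, it then takes time polynomial in $n$, $\ln(1/\bar\rho)$ and $\ln(1/\delta)$.

**Remark 2** (Instance Optimality). Neither the gap nor a mixing time appears in this bound. If $\rho_c<p_{\min}/2$, it is within a factor $\mathrm{poly}(n,1/p_{\min})\ln\ln(3/\rho_c)$ of the lower bound in Proposition 1. Otherwise it is at most $\mathrm{poly}(n,1/p_{\min})\ln(1/\delta)$. We have not optimized the polynomial.

## 4 Examples

Two Markov chains illustrate the difference between gap and margin.

### 4.1 A Small Gap with a Large Margin

Let $s_I$ move to $a_0$ or $a_0'$ with equal probability. For $i<k$, the states $a_i$ and $a_i'$ move to $a_{i+1}$ with probabilities $p_i=2/3$ and $p_i'=1/3$, respectively, and otherwise to $a_{i+1}'$. Let $E=\{a_k\}$, and let $a_k'$ be absorbing. For $c=a_0$,
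$$\Delta_c=\prod_{i<k}(p_i-p_i')=3^{-k},\qquad\rho_c=1/6.$$
A bound proportional to $\Delta_c^{-2}$ is at least of order $9^k$. Algorithm 1 uses polynomially many samples in $k$.

### 4.2 A Structural Tie

Let $s_I$ move randomly to $c$ or $a$, let $c$ move to $a$, and let $a$ move randomly to $E$ or to an absorbing state. Then $\Delta_c=0$ for all transition probabilities, so valid intervals for the two compared quantities never separate. Here $\rho_c=1$, and Algorithm 1 returns *non-causal* without a tolerance parameter.

## 5 Related Works

### 5.1 Causality in Markovian Models

Baier et al. (2022, 2024) introduced PR causes in MDPs and studied them in known models. Oura and Ito (2025) considered uncertain parametric MDPs by sampling parameter values. Our learning model is that of Oura et al. (2026), who build on the interval method of Ashok et al. (2019). They prove upper bounds for two MDP transformations. Theorem 1 applies to every learner, whichever transformation or sampling strategy it uses.

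### 5.2 Comparing Probabilities in Uncertain Models

The hardness proof of Le Roux and Pérez (2018) uses probabilities close to 0 and 1. Theorem 2 shows that their hardness does not carry over to cause learning in Markov chains with probabilities bounded away from zero. Hardness is also known for parametric MDPs, where transitions share parameters (Junges et al., 2021), and for the worst-case difference of two policy values (Petrik et al., 2016).

For Markov chains, the closest antecedent of Theorem 2 is the result of Rump (1999), which approximates the componentwise distance of a matrix to singularity within a polynomial factor. Bracketing a parameter by the extremes of independent estimates also underlies the HulC method (Kuchibhotla et al., 2024). Our amplifier adapts the iteration of steep reliability polynomials due to Moore and Shannon (1956) and Valiant (1984).

### 5.3 Statistical and Computational Limits of Learning in MDPs

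Lemma 1 is the usual change-of-measure argument (Kaufmann et al., 2016). Ariu et al. (2025) study instance-specific sample complexity for testing the value of one policy. Boone and Maillard (2025) show that checking the constraints of an instance-specific regret bound is computationally hard. Kane et al. (2022) prove a computational–statistical gap for reinforcement learning with linear function approximation, using exponentially large state spaces. The MDPs in Theorem 1 have explicitly listed states, and every state-action pair can be sampled directly.

## 6 Conclusion

The margin governs the statistical cost of learning PR causes. Under a standard complexity assumption, efficient learners must nevertheless pay the inverse squared gap, which can be exponentially larger, already on acyclic MDPs. This cost disappears in Markov chains and when confirming causes in acyclic MDPs. Whether causes can be confirmed efficiently at the margin in MDPs with both cycles and choices remains open, because Lemma 2 does not cover them.

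# Supplementary Material

## A Proofs of Theorems and Propositions

**Proof of Lemma 1.** Each pair has at most $1/p_{\min}$ successors, each of $Q$-probability at least $p_{\min}/2$. The Kullback–Leibler divergence of one sample is therefore at most
$$\sum_{s'}\frac{(P(s,a,s')-Q(s,a,s'))^2}{Q(s,a,s')}\le\frac{2r^2}{p_{\min}^2}.$$
Stop the learner before it exceeds $T$ samples, and let $\alpha\ge1/2$ and $\alpha'\le\delta$ be the two probabilities in the statement. The chain rule and data processing give
$$\frac{2Tr^2}{p_{\min}^2}\ge\alpha\ln\frac\alpha{\alpha'}+(1-\alpha)\ln\frac{1-\alpha}{1-\alpha'}\ge\alpha\ln\frac1{\alpha'}-\ln2\ge\frac12\ln\frac1{4\delta}.\qquad\blacksquare$$

**Proof of Proposition 1.** Part 1 follows from Lemma 1 by letting $r$ decrease to $\rho_c$.

For part 2, sample in rounds as in Step 1 of Algorithm 1. By Hoeffding's inequality and a union bound, the empirical transition function of round $t$ satisfies
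$$\|\hat P-P\|_\infty\le\varepsilon_t\quad\text{with probability at least }1-\delta_t.\tag{2}$$
Return a label as soon as it is shared by all $Q$ with the given support and $\|Q-\hat P\|_\infty\le\varepsilon_t$. This test is decidable, because the label is first-order definable over the reals through the Bellman equations (Oura et al., 2026, Proposition 1).

With probability at least $1-\delta$, the inequality in (2) holds in every round. The answer is then correct, and it is returned at the latest when $2\varepsilon_t<\rho_c$. Summing the sample sizes gives the bound. $\blacksquare$

**Proof of Proposition 2.** Let $u(s)$ and $v(s)$ be the maximal and minimal probabilities of reaching $E$ from $s$. Whether $c$ is visited is decided in the first step. A policy can randomize that step and behave independently in the two cases. Hence
$$c\text{ is causal}\iff\Delta_c=\min_{r\text{ positive}}v(r)-\max_{r\text{ negative}}u(r)>0.\tag{3}$$
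Moreover, $1-v$ is the maximal probability of reaching $s_{\rm sink}$. Each argument below about $u$ therefore has a mirror image about $1-v$, with the signs exchanged.

*Part 1.* By (3), there is $\theta$ with $u<\theta$ on negative nodes and $v>\theta$ on positive nodes. The 1-leaf of $F_i^\sigma$ thus has probability $\theta+\sigma Z_i^\sigma$ for some $Z_i^\sigma>0$. We claim that every node $r$ of $F_i^+$ satisfies
$$u(r)-\theta\ge Z_i^+F_r(x^+).$$
This holds at both leaves and is preserved at max nodes. At a query node of index $j$, following the program gives, by induction,
$$u(r)-\theta\ge Z_i^+\big(q_rF_{r^1}(x^+)+(1-q_r)F_{r^0}(x^+)\big)\ge Z_i^+F_r(x^+),$$
because $q_r\ge x_j^+$ and $F_{r^1}\ge F_{r^0}$.

Now take a negative query node $r$ of index $i$ with $q_r=x_i^-$. One exists because $F_0^-$ queries every index. Using the other choice at $[r,1]$ and at $[r,0]$ gives
$$0>u(r)-\theta\ge-x_i^-Z_i^-+(1-x_i^-)Z_i^+F_i^+(x^+).$$
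Thus $\mathrm{od}(x_i^-)Z_i^->Z_i^+F_i^+(x^+)$. The mirror argument gives $\mathrm{od}(x_i^+)Z_i^+>Z_i^-F_i^-(x^-)$. Multiplying the two proves (1).

*Part 2.* By (1), for each $i\ge1$ we can choose $w_i^+,w_i^->0$ such that, for both signs,
$$\kappa_i^\sigma:=x_i^\sigma w_i^\sigma-(1-x_i^\sigma)\,w_i^{-\sigma}F_i^{-\sigma}(x^{-\sigma})>0.$$
Indeed, it suffices that $w_i^+/w_i^-$ lie strictly between $F_i^-(x^-)/\mathrm{od}(x_i^+)$ and $\mathrm{od}(x_i^-)/F_i^+(x^+)$, where the latter may be infinite. Put $w_0^\pm=1$.

For small $\lambda>0$, give the 1-leaf and the 0-leaf of $F_i^\sigma$ the probabilities
$$\tfrac12+\sigma w_i^\sigma\lambda^{2i+1}\qquad\text{and}\qquad\tfrac12+\sigma\lambda^{2i+2},$$
respectively. Let $U=u-\frac12$. We prove the following statements, as $\lambda\to0$, by simultaneous induction in reverse topological order.

- (a) Every node $r$ of $F_i^+$ has $U(r)=\big(w_i^+F_r(x^+)+o(1)\big)\lambda^{2i+1}$.
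- (b) Every negative query node $r$ of index $j$ has $U(r)=\big(-\kappa_j^-+o(1)\big)\lambda^{2j+1}$.
- (c) Every negative node has $U<0$ for small $\lambda$.

Statement (c) holds at leaves, follows from (b) at query nodes, and is preserved at max nodes.

Statement (a) is immediate at leaves and max nodes. At a query node of index $j>i$, the alternative to $r^1$ has $U=w_j^+\lambda^{2j+1}=o(\lambda^{2i+1})$. The alternative to $r^0$ has $U<0$ by (c). Program values are nonnegative, so neither alternative changes the leading coefficient. This gives (a).

For (b), let $r$ belong to $F_i^-$, where $i<j$. Each child of $r$ leads, through zero or more max nodes, to leaves of $F_i^-$ or to query nodes of index less than $j$. All of these have $U\le-\kappa\lambda^{2j}$ for some fixed $\kappa>0$ and all small $\lambda$. The alternatives at $[r,1]$ and $[r,0]$ have values
$$-w_j^-\lambda^{2j+1}\qquad\text{and}\qquad\big(w_j^+F_j^+(x^+)+o(1)\big)\lambda^{2j+1},$$
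the second by (a). Both exceed $-\kappa\lambda^{2j}$ for small $\lambda$, so the maximizing policy takes them. Averaging with weights $x_j^-$ and $1-x_j^-$ gives (b).

For small $\lambda$ we thus have $u<1/2$ on negative nodes. The mirror argument gives $v>1/2$ on positive nodes. By (3), $c$ is causal.

*Part 3.* Suppose an SPR cause $C$ contains a state $s\notin\{b,c\}$, and let $\pi$ witness (C2) for $s$. Then $s\ne s_I$. Every path from $s$ meets a leaf or $s_{\rm sink}$, so $u(s)<1$. Consider the policy that follows $\pi$ with a small probability $\iota>0$, and otherwise follows the path $s_I,c,s_{\rm eff}$. It has $\Pr(\neg C\,\mathrm U\,s)\in(0,1)$ and
$$\Pr(\Diamond E\mid\neg C\,\mathrm U\,s)\le u(s)<1-\iota\le\Pr(\Diamond E).$$
This contradicts (C1). Hence every SPR cause is a subset of $\{b,c\}$.

A policy that reaches $b$ with positive probability also reaches $s_{\rm sink}$ with positive probability. So $b$ satisfies (C1) in both $\{b\}$ and $\{b,c\}$, and moving directly to a negative leaf witnesses (C2). Since $b$ never precedes $c$, each of $\{c\}$ and $\{b,c\}$ is an SPR cause exactly when $c$ is causal. In that case $\{b,c\}$ contains every SPR cause and is therefore optimal. The set $\{b\}$ is then not optimal, because it misses the path $s_I,c,s_{\rm eff}$. $\blacksquare$

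To prove Proposition 3, we need two facts about $\Psi$.

**Lemma 4.**

1. On $(0,1/11]$ we have $t\psi'(t)/\psi(t)\ge5/2$. The equation $\psi(t)=t^2$ has a unique root $\omega$ in this interval, and $1/15<\omega<1/13$.
2. If the six arguments of $\Psi$ have odds in $[1/19,1/11]$ with geometric mean $g$, then $\Psi\ge\psi(g)$.

*Proof.* Every monomial in the numerator of $\psi$ has degree at least three. Hence $t\psi'/\psi\ge3-6t/(1+t)\ge5/2$, and $\psi(t)/t^2$ is strictly increasing. Part 1 now follows from
$$\psi(1/15)=\frac{70966}{16^6}<\frac1{225},\qquad\psi(1/13)=\frac{46554}{14^6}>\frac1{169}.$$

For part 2, let the odds be $t_1,\dots,t_6$. Let $a_j$ be the probability that at least $3-j$ of the last four events occur. Then
$$\Psi=\frac{a_0+a_1(t_1+t_2)+a_2t_1t_2}{1+(t_1+t_2)+t_1t_2}.$$
For fixed $t_1t_2$, the derivative with respect to $t_1+t_2$ has the sign of $(a_1-a_0)-t_1t_2(a_2-a_1)$. This quantity is a positive multiple of
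$$\sum_{3\le i<j\le6}t_it_j-t_1t_2\sum_{i=3}^6t_i\ \ge\ \frac6{19^2}-\frac4{11^3}>0.$$
If the odds are not all equal, relabel them so that $t_1<g<t_2$, and replace $(t_1,t_2)$ by $(g,t_1t_2/g)$. This preserves the range and the product and lowers the sum, so it lowers $\Psi$. After at most five such steps, all odds equal $g$. $\blacksquare$

**Proof of Proposition 3.** For part 1, the odds of all amplifier variables lie in $[1/19,1/11]$. For each of the two blocks $B_k^\pm$ and each of the two vectors $x^\pm$, take the geometric mean of the six odds. Let $g_k$ be the largest of these four means. Multiplying (1) over the block $B_k^\sigma$ and taking sixth roots gives
$$g_k^2>F_i^\sigma(x^\sigma)\qquad(i\in B_k^\sigma).$$
In particular, $H^\sigma(x^\sigma)<g_L^2$ for both signs. For $k<L$, choose the sign $\sigma$ whose vector attains $g_{k+1}$. Lemma 4(2) then gives $g_k^2>\psi(g_{k+1})$.

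If $g_L\le\omega$, we are done. Otherwise, Lemma 4(1) gives $\psi(g)\ge\omega^2(g/\omega)^{5/2}$ for $\omega\le g\le1/11$. By downward induction on $k$,
$$\ln(g_k/\omega)>\tfrac54\ln(g_{k+1}/\omega)>0.$$
Since $\ln(g_1/\omega)<\ln(15/11)<1/3$, we obtain
$$g_L^2<\omega^2\exp\!\big(\tfrac23(4/5)^{L-1}\big)\le\omega^2\big(1+(4/5)^{L-1}\big).$$

For part 2, the inequalities for $k<L$ read $t^2>\psi(t)$, which holds for $t<\omega$. Those for $k=L$ read $t^2>H^\sigma(x^\sigma)$, which holds for $t$ close enough to $\omega$. $\blacksquare$

**Proof of Proposition 4.** Put $\eta=2^{-N}$, $\beta=1-\omega^2$ and $D=750N$. Then $(249/250)^D\le\eta^3$. Choose $L=O(N)$ with $D(4/5)^{L-1}\le\eta^3$. All implicit constants below are absolute, and $N_0$ is chosen large enough for them.

*The indices.* The amplifier indices come first. They are followed by two sets $J^+,J^-$ of $D$ indices each, and then by one index for each literal over the variables of $\varphi$. For every non-amplifier index set $F_i^\pm=1$, so that (1) becomes
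$$x_i^++x_i^->1.\tag{4}$$

*The tests.* A *test* is a set of literals with a sign. The singletons $\{\ell\}$ and the pairs $\{\ell,\bar\ell\}$ are tests of both signs. The clauses of $\varphi$ are tests of sign $-$. A test of size $k$ has threshold $\tau_k$, where
$$\tau_1=\tfrac12+\eta,\qquad\tau_2=\tfrac14-\eta^2,\qquad\tau_3=\tau_1\tau_2.$$

*Programs for constants.* Given a target $a\in[0,1]$, build a chain of $D$ query nodes that reads $J^\sigma$ in decreasing order, as follows.

- If $a\le\beta$, the 0-child is the 0-leaf, and the 1-child continues with target $a/\beta$.
- If $a>\beta$, the 1-child is the 1-leaf, and the 0-child continues with target $(a-\beta)/(1-\beta)$.

End the chain at the 0-leaf. Each step contracts the error by a factor $\beta$ or $1-\beta$, and both are below $249/250$. So the value at $(\beta,\dots,\beta)$ is within $\eta^3$ of $a$.

We run this procedure with rational approximations of $a$ and $\beta$ of accuracy $\eta^3/D$, obtained by bisection for $\omega$. By the Lipschitz property, this yields in polynomial time programs $\Lambda_k^\sigma$ on $J^\sigma$ with
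$$\Big|\Lambda_k^\sigma(\beta,\dots,\beta)-\frac{\omega^2}{\tau_k+\eta^2/8}\Big|\le3\eta^3\qquad(k=1,2,3).\tag{5}$$

*The odds system.* Apply Definition 6 to
$$H^\sigma(x)=\max\Big\{\max_{j\in J^{-\sigma}}x_j,\ \max_{X\text{ a test of sign }\sigma}\Lambda^\sigma_{|X|}(x)\prod_{\ell\in X}x_\ell\Big\}.$$
A test queries its literals in decreasing order, with the 0-leaf as every 0-child, and then enters $\Lambda_{|X|}^\sigma$. Tests of the same size share this chain. Thus $H^\sigma$ is a program of size $O(|\varphi|+N)$. It is used six times, and all other programs of the system have constant size. Hence the support of Definition 5 has size $\Theta(|\varphi|+N)$.

*The probabilities.* Define a nominal point $\bar x$ as follows.

- Amplifier variables equal $\omega/(1+\omega)\in(1/16,1/14)$.
- For $j\in J^\sigma$, we set $\bar x_j^\sigma=\beta$ and $\bar x_j^{-\sigma}=\omega^2$.
- Literal variables equal $1/2$.

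In $\mathcal M_{\varphi,N}$, a query node of sign $\sigma$ and index $j$ has probability $\bar x_j^\sigma$, rounded to the nearest multiple of $\eta/2$. The 1-leaf of $F_0^-$ has probability $1/2+\eta$, and every other leaf has probability $1/2$.

Since $\omega^2>1/225$, property 1 holds. No positive node can reach $F_0^-$, so (3) gives $\Delta_c=\frac12-(\frac12+\eta)=-\eta$. This proves property 2.

*Property 3.* Suppose $c$ is causal under some $Q$ with the same support and $\|Q-P\|_\infty\le1/100$. We show that $\varphi$ is satisfiable. Proposition 2(1) gives a solution $x$ whose amplifier variables lie in
$$\big[\tfrac1{16}-\tfrac1{100}-\eta,\ \tfrac1{14}+\tfrac1{100}+\eta\big]\subseteq\big[\tfrac1{20},\tfrac1{12}\big].$$
By Proposition 3(1), $H^\sigma(x^\sigma)<\omega^2+\eta^3/D$ for both signs. For $j\in J^\sigma$ this bounds $x_j^{-\sigma}$ from above, and (4) gives $x_j^\sigma>\beta-\eta^3/D$. Monotonicity, the Lipschitz property and (5) yield
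$$\Lambda_k^\sigma(x^\sigma)\ge\frac{\omega^2}{\tau_k+\eta^2/8}-4\eta^3.$$
Dividing the bound on $H^\sigma$ by this quantity, every test $X$ of sign $\sigma$ satisfies
$$\prod_{\ell\in X}x_\ell^\sigma\le\tau_{|X|}+\frac{\eta^2}8+O(\eta^3)\le\tau_{|X|}+\frac{\eta^2}4.\tag{6}$$

Write $x_\ell^+=\frac12+y_\ell$. By (4), $x_\ell^->\frac12-y_\ell>0$. The singleton tests give $|y_\ell|\le\frac32\eta$. The pair tests give
$$(\tfrac12+y_\ell)(\tfrac12+y_{\bar\ell})\le\tfrac14-\tfrac34\eta^2,\qquad(\tfrac12-y_\ell)(\tfrac12-y_{\bar\ell})\le\tfrac14-\tfrac34\eta^2.$$
Adding them yields $y_\ell y_{\bar\ell}\le-\frac34\eta^2$. So $y_\ell$ and $y_{\bar\ell}$ have opposite signs, and $|y_\ell|\ge\eta/2$.

Declare $\ell$ true when $y_\ell>0$. This is a consistent assignment. A clause $X$ with no true literal would have
$$\prod_{\ell\in X}x_\ell^->\Big(\frac12+\frac\eta2\Big)^3>\frac18+\frac{3\eta}8>\tau_3+\frac{\eta^2}4,$$
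contradicting (6). Hence $\varphi$ is satisfiable.

*Property 4.* Take a satisfying assignment. Starting from $\bar x$, set $x_\ell^\pm=\frac12\pm\eta$ for true literals and $x_\ell^\pm=\frac12\mp\eta$ for false ones. Every test of size $k$ then has product at most $\tau_k$. By (5), its term in $H^\sigma$ is at most
$$\frac{\omega^2\tau_k}{\tau_k+\eta^2/8}+3\eta^3<\omega^2.$$
For both signs and all $j\in J^\sigma$, lower $x_j^{-\sigma}$ by a small $\iota>0$. Raise all other non-amplifier variables by $2\iota$. Now (4) holds, and $H^\sigma(x^\sigma)<\omega^2$ for both signs.

Proposition 3(2) completes this to a solution whose amplifier variables are arbitrarily close to their nominal values. Proposition 2(2) then gives $Q$ under which $c$ is causal. Every transition probability differs from that of $\mathcal M_{\varphi,N}$ by at most $\eta$ plus an arbitrarily small amount, and hence by at most $2\eta$. $\blacksquare$

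**Proof of Theorem 1.** By Proposition 2(3), an answer to either problem on these supports immediately gives an answer to the other. It therefore suffices to treat Problem 1. Part 1 follows from Propositions 1(2) and 4(3).

For part 2, suppose such a learner exists. Given any $\varphi$, put $N=N(|\varphi|)$ and $\eta=2^{-N}$. Construct $\mathcal M_{\varphi,N}$ and simulate the learner on it. Stop the simulation before it exceeds its polynomial time bound or $10^{-7}\eta^{-2}$ samples. Accept if the learner has returned *non-causal*.

If $\varphi$ is unsatisfiable, we accept with probability at least $2/3$, apart from finitely many exceptions that can be handled separately.

If $\varphi$ is satisfiable, then by Proposition 4(4) the answer *non-causal* is wrong under some $Q$ with $\|Q-P\|_\infty\le2\eta$. By Lemma 1, accepting with probability at least $1/2$ would require at least
$$\frac{\ln(5/2)}{250^2\cdot16\,\eta^2}>10^{-7}\eta^{-2}$$
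samples. So we accept with probability below $1/2$.

It remains to simulate the samples. A single sample needs $N+1$ fair bits. A batch of size $k$ reduces to $N+1$ binomial variables with parameter $1/2$, by comparing $k$ uniform numbers with the transition probability one bit at a time. Such a variable can be sampled within total variation distance $\epsilon$ in time polynomial in $\log k$ and $1/\epsilon$ (Goldreich et al., 2010). We can therefore keep the total simulation error below $1/20$ in polynomial time. The two acceptance probabilities still differ by a constant, so repetition decides 3-SAT with bounded error. Hence $\mathrm{NP}\subseteq\mathrm{BPP}$.

For part 3, we have $n\le K_0|\varphi|$ for a constant $K_0$. If $\gamma K_0<2$ and $|\varphi|$ is large, a learner running in time $2^{\gamma n}$ draws fewer than $10^{-7}\eta^{-2}$ samples. The same reduction then decides 3-SAT in time $2^{O(\gamma|\varphi|)}\mathrm{poly}(|\varphi|)$. For small enough $\gamma$, this contradicts randomized ETH. $\blacksquare$

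**Proof of Lemma 2.** In both classes, whether a fixed policy has $\Pr^\pi(\Diamond c)\in(0,1)$ depends only on the support. If no policy does, the label is constant, and $f=0$ works. Assume from now on that some policy does.

In a Markov chain, let $u_x(s)$ be the probability of reaching $E$ from $s$ under $P_x$. Then $c$ is causal exactly when $u_x(c)>u_x(s_I)$. Let $G_x$ be the transition matrix restricted to the non-terminal states that can reach $E$. For admissible $x$ its spectral radius is below one, so $\det(I-G_x)>0$.

By Cramer's rule, for non-terminal $s$ the product $\det(I-G_x)u_x(s)$ is either zero or a determinant in which each row is affine in the probabilities leaving one state. Hence
$$g(x)=\det(I-G_x)\big(u_x(c)-u_x(s_I)\big)$$
is multi-affine. Take $f=g$ if $g(x^*)\le0$, and $f=-g$ otherwise.

In an acyclic MDP with $c$ non-causal, let $\pi$ violate (C1) at $x^*$. Let $\pi_{\min}$ minimize the probability of reaching $E$ from $c$ at $x^*$. Let $\pi'$ follow $\pi$ until it visits $c$, and then start $\pi_{\min}$. This change does not raise $\Pr(\Diamond E\mid\Diamond c)$, and it preserves $\Pr(\Diamond c)$ and $\Pr(\Diamond E\mid\neg\Diamond c)$. So $\pi'$ also violates (C1). Keeping both policies fixed, define
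$$f(x)=\mathrm{Pr}^{\pi_{\min}}_{P_x,\,c}(\Diamond E)-\mathrm{Pr}^{\pi'}_{P_x,\,s_I}(\Diamond E).$$
Both terms are sums over paths that use each state-action pair at most once, so $f$ is multi-affine. We have $f(x^*)\le0$, and $\pi'$ violates (C1) at every admissible $x$ with $f(x)\le0$. $\blacksquare$

**Proof of Lemma 3.** Call a point $y$ *good* if $f(w)\le f(z)$ for some $w\in\{y\pm2m^3\mathbf e_i\mid 1\le i\le m\}$. Since $f$ is multi-affine, this is equivalent to
$$f(y)-2m^3\max_i|\partial_if(y)|\le f(z).$$

Let $t_j=\cos\frac{(2j-1)\pi}{4m}$ for $1\le j\le2m$ be the Chebyshev nodes, with Lagrange basis polynomials $l_j$. These nodes satisfy $|t_j|\ge\sin\frac\pi{4m}\ge\frac1{2m}$. The Hermite–Fejér interpolation formula (Szegő, 1975, Section 14.1) states that every polynomial $h$ of degree less than $4m$ satisfies
$$h(t)=\sum_j\Big(\frac{1-tt_j}{1-t_j^2}\,h(t_j)+(t-t_j)\,h'(t_j)\Big)l_j(t)^2.$$
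At $t=0$ this becomes
$$h(0)=\sum_j\alpha_j\big(h(t_j)-t_j(1-t_j^2)h'(t_j)\big),\qquad\alpha_j=\frac{l_j(0)^2}{1-t_j^2}\ge0.$$
Taking $h=1$ shows that $\sum_j\alpha_j=1$. Hence some $j$ has $h(t_j)-|h'(t_j)|\le h(0)$.

Apply this to $h(t)=f(z+t\xi)$ with $\xi\in[-2m^2,2m^2]^m$. Its degree is at most $m$, and
$$|h'(t)|\le2m^3\max_i|\partial_if(z+t\xi)|.$$
So for every $\xi$, one of the $2m$ points $z+t_j\xi$ is good. It follows that, for some $j$, good points fill at least a fraction $1/(2m)$ of the cube $z+[-r,r]^m$, where $r=2m^2|t_j|\in[m,2m^2]$.

For $R=\lceil r\rceil+1$, this cube lies inside $[-R,R]^m$ and fills at least a fraction $(1+2/m)^{-m}\ge e^{-2}$ of it. If $Y$ were continuously uniform on $[-R,R]^m$, with $R$ drawn as in Definition 7, it would therefore be good with probability at least
$$\frac1{(2m^2+1)\cdot2m\cdot e^2}\ge\frac1{45m^3}.$$

Finally, the points that are not good are defined by a conjunction of multi-affine inequalities, so they meet every axis-parallel line in an interval. Replacing one continuous coordinate by its discrete version changes the probability of any interval by at most $1/(500m^4)$. After replacing all $m$ coordinates, $Y$ is good with probability at least
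$$\frac1{45m^3}-\frac1{500m^3}\ge\frac1{50m^3}.\qquad\blacksquare$$

**Proof of Theorem 2.** If $\mathcal M$ is acyclic but not a Markov chain and $c$ is causal, the algorithm cannot return a wrong label. In every other case, fix $f$ from Lemma 2.

Condition on the samples of round $t$, and suppose that the inequality in (2) holds. Apply Lemma 3 to $w\mapsto f(\hat x+\varepsilon_tw)$ with $z=(x^*-\hat x)/\varepsilon_t$. With probability at least $1-\delta_t$, some vector $x$ formed in Step 2 has $f(x)\le f(x^*)$. That vector is either inadmissible or gives $c$ its true label. In both cases, the round returns no wrong label. Since $2\sum_t\delta_t<\delta$, with probability at least $1-\delta$ the inequality in (2) holds in all rounds and no wrong label is returned.

On this event, every vector $x$ formed in round $t$ satisfies
$$\|x-x^*\|_\infty\le(2m^3+2m^2+2)\varepsilon_t\le6m^3\varepsilon_t,$$
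and so $\|P_x-P\|_\infty\le6m^3d_{\max}\varepsilon_t$. Once this quantity is below $\bar\rho$, all these vectors are admissible and give $c$ its true label. In the cases covered by the theorem, the algorithm then stops.

The first such round has $\varepsilon_t\ge\bar\rho/(12m^3d_{\max})$ and $t=O(\ln(n/\bar\rho))$. Summing the sample sizes up to that round gives the stated bound. Each round checks $O(m^4\ln(1/\delta_t))$ known MDPs, whose probabilities have bit length polynomial in $n$, $t$ and $\ln(1/\delta)$. This proves the time bound. $\blacksquare$
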